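# On the Recovery of Sparse Vectors from High-Precision Modulo Fourier and Finite-Alphabet Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Modulo compressed sensing asks for a sparse vector given the fractional parts of its linear measurements. A generic matrix identifies all $s$-sparse vectors from $2s+1$ such measurements, but this result provides no efficient decoder and does not cover Fourier or finite-alphabet matrices. We treat both classes. For the discrete Fourier transform of any length $N\ge4s$, we show that $4s$ consecutive modulo samples determine all $s$-sparse vectors at every frequency at which all $N$ samples do. A deterministic polynomial-time algorithm computes these entries when the bit depth is a suitable polynomial in $N$ and the logarithm of the amplitude. If $s$ and $N\ge16s$ are powers of two, no $4s-1$ samples suffice. For i.i.d. entries from a fixed finite alphabet, the problem is governed by the rank $r$ of the group generated by the differences of the letters. If $r\ge2$ and the letters are algebraic, then with high probability $m=O(s\log(eN/s))$ measurements allow polynomial-time recovery of all $s$-sparse vectors of amplitude $R$. A bit depth of $\tau\log_2R+O(m^2\log m)$ suffices for any $\tau>1/(r-1)$, and the constant $1/(r-1)$ is optimal. If $r=1$, even noiseless support recovery is at least as hard as decoding random binary linear codes.**

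***Index Terms*—Modulo compressed sensing, Prony's method, Galois conjugation, lattice reduction.**

## I. Introduction

A self-reset analog-to-digital converter avoids saturation by recording its input modulo a fixed threshold. Unlimited sampling theory shows that oversampling can undo this folding for band-limited signals [1]. Modulo compressed sensing (modulo-CS) asks whether sparsity can do the same when there are fewer measurements than unknowns. The algorithm of [2] handles measurements that span two periods, and that of [3] assumes a prior on the signal.

Prasanna, Sriram and Murthy [4] proved that $2s+1$ modulo measurements are necessary to identify all $s$-sparse vectors, and that they suffice for almost every matrix. They also noted that integer matrices never identify all such vectors. Their decoder is a mixed integer program with no polynomial bound on its running time. This leaves open what happens for the matrices that devices implement, such as Fourier matrices and masks with a few levels. These form a set of measure zero, so the argument of [4] does not apply to them.

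For a sum of $s$ exponentials, the single-channel method of [5] needs oversampling and a number of samples that grows linearly with the amplitude. The method of [6] needs only $6s+4$ samples and allows off-grid frequencies, but it uses four channels and two incommensurable thresholds. Identifiability from a complete folded discrete Fourier transform (DFT), in terms of a given set of zero entries, is characterized in [7]. Dense vectors can be unfolded from $N+1$ measurements with a designed precoder [8], or by lattice reduction for Gaussian matrices at high precision [9]. Noisy Gaussian modulo measurements are hard to decode under lattice assumptions, even for sparse signals [10].

We show that for Fourier and finite-alphabet matrices, irrationality of the entries turns modulo-CS into ordinary compressed sensing. Our contributions are as follows.

1) We determine the frequencies at which modulo DFT samples identify all $s$-sparse vectors, and show that $4s$ consecutive samples identify all of them. This is the exact minimum when $s$ and $N\ge16s$ are powers of two (Theorem 1). For these lengths, folding doubles the number of samples needed by Prony's method.
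2) We give a deterministic polynomial-time decoder that uses exactly $4s$ consecutive samples. It works for every support and every amplitude bound $R$, at a bit depth of $O(sN(sN+\log R))$ (Theorem 3).
3) For large prime $N$ and signals with no constant term, any $2sL$ rows of the DFT, with $L\ge2$, attain the best noise exponent possible for a matrix of that size. The accompanying constant is ineffective (Theorem 2).
4) For i.i.d. matrices over a fixed finite alphabet, we prove a dichotomy. If the letters lie in no arithmetic progression and satisfy a Diophantine condition, which is automatic for algebraic letters, then $O(s\log(eN/s))$ high-precision measurements can be decoded in polynomial time (Theorem 4). If the letters lie in an arithmetic progression, noiseless decoding is at least as hard as decoding random linear codes (Theorem 5). The alphabets $\{0,1,\sqrt2\}$ and $\{0,1,2\}$ fall on opposite sides.

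Several ingredients come from earlier work. The cyclotomic structure of the DFT of an integer vector is used in [7], [11]. Stability of folded sampling is related to a lattice distance problem in [12], and modulo measurements are linked to syndrome decoding in [13]. We use lattice reduction [14] to find integer relations, as in [15], and to find a multiplier that makes residues small, as in attacks on knapsack systems [16]. To our knowledge, the new step is to convert the folded data of an arbitrary signal with unknown support into linear measurements of auxiliary sparse vectors.

Notation: Vectors and matrices are set in bold, and $\mathbf A_{\mathcal S}$ consists of the columns of $\mathbf A$ indexed by $\mathcal S$. We write $[\![t]\!]=t-\lfloor t\rfloor$ and $\mathrm i=\sqrt{-1}$, and $\varphi$ is Euler's function. An unmarked norm is Euclidean. The letters $c,C$ denote positive constants whose values may change.

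## II. Modulo Compressed Sensing at Finite Precision

The modulo measurements of an $s$-sparse vector $\mathbf x$ of length $N\ge2s$ are $[\![\mathbf{Ax}]\!]$, where $\mathbf A$ has $m$ rows. For complex data, the real and imaginary parts are folded separately. Let $\mathbb O=\mathbb Z$ in the real case and $\mathbb O=\mathbb Z[\mathrm i]$ in the complex case.

As in [4, Lemma 1], two signals have the same measurements exactly when their difference $\mathbf u$ satisfies $\mathbf{Au}\in\mathbb O^m$. Every $2s$-sparse vector is a difference of two $s$-sparse vectors. Since $\mathbf u$ can be rescaled, an ambiguity arises as soon as a nonzero $2s$-sparse $\mathbf u$ has $\mathbf{Au}$ in $\mathbb Q^m$, or in $\mathbb Q(\mathrm i)^m$ in the complex case.

At *bit depth* $b$, the decoder receives
$$\mathbf z=\mathbf{Ax}-\mathbf v+\mathbf e,\qquad \mathbf v\in\mathbb O^m,\qquad \|\mathbf e\|_\infty\le\varepsilon=2^{-b}.\tag{1}$$
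The real and imaginary parts of $\mathbf z$ are $O(b)$-bit numbers in $[0,1)$, and $\mathbf e$ may be adversarial. The decoder also knows $s$, $b$ and an integer amplitude bound $R\ge2$. Running time is counted in bit operations.

Remark 1: If $\mathbf A$ has full row rank, every $\mathbf z$ has a preimage whose $\ell_1$ norm is bounded in terms of $\mathbf A$ alone. The $\ell_1$ program of [4] therefore cannot return large signals, even if it is solved exactly.

We use two polynomial-time algorithms from [14].

- **(L1)** Given a lattice of rank $n$ with a rational basis, one can compute a basis $\mathbf b_1,\dots,\mathbf b_n$ whose Gram–Schmidt vectors satisfy $\|\mathbf b_j\|\le2^{(n-1)/2}\|\mathbf b_l^*\|$ for $j\le l$. Any lattice vector outside the span of $\mathbf b_1,\dots,\mathbf b_k$ has norm at least $\min_{l>k}\|\mathbf b_l^*\|$. In particular, $\mathbf b_1$ is a shortest nonzero vector up to a factor $2^{(n-1)/2}$.
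- **(L2)** Given $\boldsymbol\xi\in\mathbb Q^n$ and a rational $\eta\in(0,1)$, one can compute $\mathbf p\in\mathbb Z^n$ and an integer $1\le q\le2^{n(n+1)/4}\eta^{-n}$ with $\|q\boldsymbol\xi-\mathbf p\|_\infty\le\eta$.

## III. Identifiability

### A. The Degree of the Entries

Our first result interpolates between the integer and the generic matrices of [4].

**Proposition 1.** *Let $\mathbb K\subset\mathbb R$ be a number field of degree $D\ge2$. Some matrix in $\mathbb K^{m\times N}$ identifies all real $s$-sparse vectors from their modulo measurements if and only if $m\ge2sD/(D-1)$.*

*Proof.* Let $|\mathcal S|=2s$. If $m(D-1)<2sD$, the $\mathbb Q$-linear map $\mathbb K^{2s}\to(\mathbb K/\mathbb Q)^m$ induced by $\mathbf A_{\mathcal S}$ has a nonzero kernel. This gives an ambiguity.

Now suppose that $D(m-2s)\ge m$. For complex $m\times N$ matrices $\mathbf A^1,\dots,\mathbf A^D$, consider the condition that
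$$\mathbf A^1_{\mathcal S}\mathbf u_1=\dots=\mathbf A^D_{\mathcal S}\mathbf u_D$$
has only the zero solution. This condition is Zariski open. It can be met by taking the column spans to be $2s$-dimensional coordinate subspaces with trivial intersection.

The tuples of conjugates of matrices over $\mathbb K$ are Zariski dense, since they are the image of all rational points under an invertible linear map. Hence the conjugates of some $\mathbf A\in\mathbb K^{m\times N}$ meet the condition for every $\mathcal S$. If $\mathbf A_{\mathcal S}\mathbf u=\mathbf v\in\mathbb Z^m$ had a nonzero solution, it would have one over $\mathbb K$, and the conjugates of that solution would violate the condition. $\square$

### B. Fourier Measurements

In the rest of this section and in Section IV, let $\zeta=e^{2\pi\mathrm i/N}$, $\mathbf x\in\mathbb C^N$ and
$$\mathbf A=(\zeta^{nj})_{n\in\mathcal T,\ j\in\mathbb Z_N},\qquad \mathcal T\subset\mathbb Z_N,\qquad 4s\le N.$$
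Thus $\mathbf{Ax}$ consists of samples of a sum of $s$ on-grid exponentials. A real sum of $K$ on-grid sinusoids observed by one converter is a special case, with $s=2K$.

Put $M=4N$, $\omega=e^{2\pi\mathrm i/M}$, $\mathbb K=\mathbb Q(\omega)$ and $\mathcal G=\mathrm{Gal}(\mathbb K/\mathbb Q(\mathrm i))$. If $\sigma\in\mathcal G$ sends $\zeta$ to $\zeta^a$, define its action on $\mathbf u\in\mathbb K^N$ by $(\sigma\cdot\mathbf u)_{aj}=\sigma(u_j)$. Then
$$\sigma(\mathbf{Au})=\mathbf A(\sigma\cdot\mathbf u),\tag{2}$$
where $\sigma$ acts entrywise on the left side. The maps $j\mapsto aj$ partition $\mathbb Z_N$ into *orbits*. The support of a $\mathcal G$-invariant vector is a union of orbits.

**Definition 1** (Visible frequency)**.** *The degree of $j\in\mathbb Z_N$ is the size of its orbit. It equals $\varphi(\mathrm{lcm}(4,d))/2$, where $d$ is the order of $\zeta^j$. The frequency $j$ is visible if its degree exceeds $2s$.*

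The number of invisible frequencies is bounded in terms of $s$ alone. For prime $N$, only $j=0$ is invisible. If $s$ and $N\ge16s$ are powers of two, the invisible frequencies are the $8s$ multiples of $N/(8s)$.

**Theorem 1** (Number of Fourier samples)**.**

1) *Suppose that $\mathcal T$ consists of $4s$ consecutive indices, or that $N$ is prime and $|\mathcal T|=4s$. Then two $s$-sparse vectors with the same modulo measurements agree at every visible frequency.*
2) *If $j$ is invisible, there are two $s$-sparse vectors that differ at $j$ and have the same modulo measurements for $\mathcal T=\mathbb Z_N$.*
3) *Suppose that some frequency has degree exactly $4s$. For every $\mathcal T$ with $|\mathcal T|<4s$, two distinct $s$-sparse vectors supported on visible frequencies have the same modulo measurements.*

*The hypothesis of part 3 holds if $s$ and $N\ge16s$ are powers of two, or if $4s+1$ is a prime dividing $N$.*

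*Proof.* 1) Any $4s$ columns of $\mathbf A$ are independent. For consecutive indices this follows from the Vandermonde determinant. For prime $N$ it follows from Chebotarëv's theorem that all minors of the DFT matrix are nonzero [17].

Let $\mathbf u$ be $2s$-sparse with $\mathbf{Au}=\mathbf v\in\mathbb Z[\mathrm i]^m$. Independence gives $\mathbf u\in\mathbb K^N$. Every $\sigma\in\mathcal G$ fixes $\mathbf v$, so (2) gives $\mathbf A(\sigma\cdot\mathbf u-\mathbf u)=\mathbf 0$. The vector in parentheses is $4s$-sparse and hence zero. The support of $\mathbf u$ is therefore a union of orbits, each of size at most $2s$.

2) Let $\mathbf u$ be the indicator of the orbit of $j$. It is $2s$-sparse, and each entry of $\mathbf{Au}$ is an algebraic integer fixed by $\mathcal G$. Thus $\mathbf{Au}\in\mathbb Z[\mathrm i]^N$. This is the type of obstruction studied in [7].

3) Let $j$ have degree $4s$, and put $\xi=\zeta^j$ and $\mathbb L=\mathbb Q(\mathrm i,\xi)$. The extension $\mathbb L/\mathbb Q(\mathrm i)$ is abelian of degree $4s$, so it contains a quadratic extension $\mathbb E$ of $\mathbb Q(\mathrm i)$. For nonzero $\alpha\in\mathbb L$, the numbers
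$$y_n=\sum_{\sigma\in\mathrm{Gal}(\mathbb L/\mathbb E)}\sigma(\alpha)\,\sigma(\xi)^n,\qquad n\in\mathcal T,$$
lie in $\mathbb E$. They form a vector $\mathbf{Au}$, where $\mathbf u$ has exactly $2s$ nonzero entries, all in the orbit of $j$.

The map $\alpha\mapsto\mathbf y$ from $\mathbb L$ to $(\mathbb E/\mathbb Q(\mathrm i))^{\mathcal T}$ is $\mathbb Q(\mathrm i)$-linear, from dimension $4s$ to dimension $|\mathcal T|$. A nonzero element of its kernel gives the ambiguity.

For the last assertion, take $d=16s$ or $d=4s+1$ in Definition 1. $\square$

### C. Stability

With noise, we need the distance from an integer vector to the span of $2s$ columns. We use Schmidt's subspace theorem [18]. Let $\lambda_1,\dots,\lambda_u$ be independent linear forms in $u$ variables with algebraic coefficients, and let $\gamma>0$. The theorem states that all but finitely many $\mathbf w\in\mathbb Z^u$ with $\prod_l|\lambda_l(\mathbf w)|\le\|\mathbf w\|^{-\gamma}$ lie in finitely many proper rational subspaces. The following consequence is standard.

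**Lemma 1.** *Let $W\subset\mathbb R^n$ be a subspace defined by linear equations with real algebraic coefficients, and let $L>1$. Suppose that $\dim U\ge L\dim(U\cap W)$ for every rational subspace $U$. Then for every $\gamma>0$ there is $c>0$ such that*
$$\mathrm{dist}(\mathbf v,W)\ge c\|\mathbf v\|^{-1/(L-1)-\gamma}\quad\text{for all }\mathbf v\in\mathbb Z^n\setminus\{\mathbf 0\}.$$

*Proof.* Call a nonzero integer vector exceptional if it violates the inequality with $c=1$. We show by induction on $u=\dim U$ that each rational subspace $U$ contains finitely many exceptional vectors. The case $u=0$ is trivial.

Let $u\ge1$ and $t=\dim(U\cap W)$, so that $t\le(u-t)/(L-1)$ and $u-t\ge1$. Choose $u-t$ defining forms of $W$ that are independent on $U$. Complete them to a basis of the dual of $U$ using $t$ coordinate forms. At an exceptional vector, the product of these $u$ forms is $O(\|\mathbf v\|^{-\gamma})$. Apply the subspace theorem with $\gamma/2$ in a basis of $U\cap\mathbb Z^n$, and then apply the induction hypothesis.

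Finally, the hypothesis for $u=1$ shows that no exceptional vector lies in $W$. We can therefore decrease $c$ to cover all of them. $\square$

**Theorem 2** (Optimal noise exponent)**.** *Let $L\ge2$ be an integer, let $N>4s^2(L-1)+1$ be prime, and let $\mathcal T$ be any set of $m=2sL$ indices. For every $\gamma>0$ there is $c=c(N,\gamma)>0$ such that*
$$\|\mathbf{Au}-\mathbf v\|_\infty\ge cR^{-1/(L-1)-\gamma}$$
*for all $R\ge2$, all nonzero $\mathbf v\in\mathbb Z[\mathrm i]^m$, and all $2s$-sparse $\mathbf u$ with $u_0=0$ and $\|\mathbf u\|_1\le2R$.*

*Conversely, let $\mathbf A'$ be any complex $m\times N$ matrix with $2s$ independent columns. For all large $R$, some $2s$-sparse $\mathbf u$ with $\|\mathbf u\|_1\le R$ and some nonzero $\mathbf v\in\mathbb Z[\mathrm i]^m$ satisfy $\|\mathbf A'\mathbf u-\mathbf v\|_\infty\le C(\mathbf A')R^{-1/(L-1)}$.*

*Proof.* Fix $\mathcal S\subset\mathbb Z_N\setminus\{0\}$ of size $2s$, and let $W_{\mathcal S}$ be the complex span of $\mathbf A_{\mathcal S}$. Choose nonzero $a_1,\dots,a_L$ such that the sets $a_l\mathcal S$ are disjoint. This can be done greedily, because each choice excludes at most $4s^2$ values. By Chebotarëv's theorem, the sum of the spaces $W_{a_l\mathcal S}$ is direct, and so is the sum of the spaces $W_{-a_l\mathcal S}$.

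Regard $W_{\mathcal S}$ as a real subspace $W\subset\mathbb R^{2m}$, and let $U\subset\mathbb R^{2m}$ be rational. Complexify both and apply the map $(\mathbf p,\mathbf q)\mapsto(\mathbf p+\mathrm i\mathbf q,\mathbf p-\mathrm i\mathbf q)$. Then $W$ becomes $W_{\mathcal S}\oplus W_{-\mathcal S}$, and $U$ becomes a space $U'$ defined over $\mathbb Q(\mathrm i)$. Their intersection $X$ is defined over $\mathbb K$ and has complex dimension $\dim(U\cap W)$.

An automorphism in $\mathcal G$ with $\zeta\mapsto\zeta^{a_l}$ takes $X$ to a subspace of $U'\cap(W_{a_l\mathcal S}\oplus W_{-a_l\mathcal S})$ of the same dimension. These $L$ subspaces are independent, so $\dim U\ge L\dim(U\cap W)$.

If $\|\mathbf{Au}-\mathbf v\|_\infty\le1$, then $\|\mathbf v\|\le\sqrt m(2R+1)$. The first assertion now follows from Lemma 1, since there are finitely many choices of $\mathcal S$ and $\mathcal T$.

For the converse, reorder the rows so that the $2s$ columns span a graph $\{(\mathbf w,\mathbf{Mw}):\mathbf w\in\mathbb C^{2s}\}$. Apply Dirichlet's theorem [18] to $2m-4s$ real forms in $4s$ integer variables. For $Q\ge2$ it gives a nonzero $\mathbf w\in\mathbb Z[\mathrm i]^{2s}$ of norm $O(Q)$ such that $\mathbf{Mw}$ is within $O(Q^{-1/(L-1)})$ of a Gaussian integer vector. Take $Q$ to be a small multiple of $R$. $\square$

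Remark 2: For $s$-sparse signals with $x_0=0$ and $\|\mathbf x\|_1\le R$, a bit depth of $(\frac1{L-1}+\gamma)\log_2R+O_{N,\gamma}(1)$ thus determines $\mathbf v$ in (1). The additive constant is ineffective, and Theorem 2 makes no claim about running time.

## IV. Polynomial-Time Recovery from Fourier Measurements

The proof of Theorem 1 suggests a decoder: subtract the data from a Galois conjugate of the data, so that $\mathbf v$ cancels. This cannot be done directly, because $\mathbf x$ is an arbitrary complex vector and conjugation is discontinuous. We first replace the data by an exact algebraic vector with the same unknown $\mathbf v$.

### A. An Algebraic Surrogate for the Data

**Lemma 2.** *Let $\mathbf z$ be given by (1), where $\mathbf x$ has support $\mathcal S$ and $\|\mathbf x\|_1\le R$. Suppose that $b\ge CmN(mN+\log R)$ for a large absolute constant $C$. In time polynomial in $N$ and $b$, one can compute $\mathbf z'\in\mathbb K^m$ such that*
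$$\mathbf z'=\mathbf{Ax}'-\mathbf v$$
*for some $\mathbf x'\in\mathbb K^N$ supported in $\mathcal S$.*

The vector $\mathbf x'$ need not be close to $\mathbf x$.

*Proof.* Number the measurements from $1$ to $m$, and put $z_0=1$ and $n=(m+1)M$. For $\mathbf c=(c_{l,t})\in\mathbb Z^n$, define
$$p_l(\mathbf c)=\sum_{t=0}^{M-1}c_{l,t}\omega^t,\qquad \lambda(\mathbf c)=\sum_{l=0}^mp_l(\mathbf c)z_l .$$
Every conjugate of $p_l(\mathbf c)$ has modulus at most $\|\mathbf c\|_1$.

*True relations.* By Cramer's rule, the left kernel of $\mathbf A_{\mathcal S}$ over $\mathbb K$ is spanned by vectors $\mathbf p$ whose entries are zero or signed minors of order less than $m$. The entries of such a vector contain, in total, at most $m!$ signed powers of $\omega$. Put $p_0=\mathbf p^T\mathbf v$. Since $|v_l|\le R+3$, the tuple $(p_0,\mathbf p)$ is represented by some $\mathbf c$ with
$$\|\mathbf c\|_1\le H:=(2R+7)\,m!,\qquad|\lambda(\mathbf c)|=|\mathbf p^T\mathbf e|\le H\varepsilon.$$
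We call these vectors $\mathbf c$ the true relations.

*The algorithm.* Obtain $\tilde\lambda$ by rounding each coefficient $\omega^tz_l$ of $\lambda$ to a Gaussian rational within distance $\varepsilon$. Apply (L1) to the lattice
$$\{(\mathbf c,\tilde\lambda(\mathbf c)/\varepsilon):\mathbf c\in\mathbb Z^n\}\subset\mathbb R^{n+2}.$$
Let $k$ be the largest index with $\|\mathbf b_k^*\|\le3H$, or $k=0$ if there is none. Let $\mathbf c^1,\dots,\mathbf c^k$ be the coefficient vectors of $\mathbf b_1,\dots,\mathbf b_k$. Output any solution over $\mathbb K$ of
$$p_0(\mathbf c^j)+\sum_{l=1}^mp_l(\mathbf c^j)z_l'=0,\qquad j=1,\dots,k.\tag{3}$$
In a basis of $\mathbb K$, this is a rational linear system of polynomial size.

*The system is solvable.* Put $B=3H2^n$. By (L1), for $j\le k$ we have $\|\mathbf c^j\|_1\le B$ and $|\lambda(\mathbf c^j)|\le2B\varepsilon$.

Suppose that (3) is inconsistent, and let its coefficient matrix have rank $h-1\le m$. The augmented matrix then has a nonzero minor $\Delta$ of order $h$, and this minor contains the column $(p_0(\mathbf c^j))_j$. Replacing that column by $(\lambda(\mathbf c^j))_j$ leaves $\Delta$ unchanged, because all minors of order $h$ of the coefficient matrix vanish. Hence
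$$|\Delta|\le2\varepsilon Y,\qquad Y:=(m+1)!\,B^{m+1}.$$
On the other hand, $\Delta$ is a nonzero algebraic integer with at most $M$ conjugates, each of modulus at most $Y$. Its norm is a nonzero integer, so $2\varepsilon Y^M\ge1$. Since $m\le N$, we have $\log Y=O(m(mN+\log R))$. This contradicts the assumption on $b$.

*Every solution works.* A true relation gives a lattice vector of norm at most $3H$. By (L1), it is an integer combination of $\mathbf c^1,\dots,\mathbf c^k$. Thus (3) implies $\mathbf p^T(\mathbf v+\mathbf z')=0$ for a spanning set of the left kernel of $\mathbf A_{\mathcal S}$. It follows that $\mathbf v+\mathbf z'$ lies in the column space of $\mathbf A_{\mathcal S}$ over $\mathbb K$. $\square$

The system (3) may also contain accidental near-relations. They do no harm, which is why we need no genericity assumption on $\mathbf x$.

### B. The Decoder

We need a version of Prony's method that allows arbitrarily small nonzero entries. Precision bounds of this kind are known, see for example [19]. We include a proof for completeness.

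**Lemma 3.** *Let $\mathcal T=\{0,\dots,2k-1\}$ with $2k\le N$. Given $\mathbf y=\mathbf{Au}+\mathbf e\in\mathbb K^{2k}$, where $\mathbf u\in\mathbb C^N$ is $k$-sparse, one can compute in polynomial time a vector $\hat{\mathbf u}\in\mathbb K^N$ with $\|\hat{\mathbf u}-\mathbf u\|_\infty\le(2N)^{3k}\|\mathbf e\|_\infty$.*

*Proof.* Distinct grid points $\zeta^j$ are at least $4/N$ apart. By Lagrange interpolation, the inverse of any $k\times k$ Vandermonde matrix on these points has $\ell_\infty$ operator norm at most $\kappa=N^{k-1}$.

Compute a nonzero polynomial $p(X)=\sum_{l=0}^kp_lX^l$ with $\sum_lp_ly_{n+l}=0$ for $0\le n<k$. Substituting for $\mathbf y$ and inverting a Vandermonde matrix gives
$$|u_jp(\zeta^j)|\le\kappa\|p\|_1\|\mathbf e\|_\infty\quad\text{for all }j.$$
All but at most $k$ grid points are at distance at least $2/N$ from every root $\alpha$ of $p$. At such a point, $|\zeta^j-\alpha|\ge(1+|\alpha|)/(2N)$ for each root, so $|p(\zeta^j)|\ge(2N)^{-k}\|p\|_1$.

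Let $\hat{\mathcal S}$ consist of the $k$ indices with the smallest values of $|p(\zeta^j)|$. Outside $\hat{\mathcal S}$ we have $|u_j|\le(2N)^k\kappa\|\mathbf e\|_\infty$. Solve the first $k$ equations for a vector $\hat{\mathbf u}$ supported on $\hat{\mathcal S}$. Its error is at most $\kappa(1+k(2N)^k\kappa)\|\mathbf e\|_\infty$, which gives the claim. $\square$

**Theorem 3** (Recovery from $4s$ samples)**.** *Let $\mathcal T$ consist of $4s\le N$ consecutive indices, and let $b\ge CsN(sN+\log R)$ for a large absolute constant $C$. There is a deterministic algorithm, running in time polynomial in $N$ and $b$, with the following property. For every $s$-sparse $\mathbf x\in\mathbb C^N$ with $\|\mathbf x\|_1\le R$ and every observation (1), it returns $\hat{\mathbf x}$ with*
$$|\hat x_j-x_j|\le(2N)^{6s}\,2^{-b}\quad\text{at every visible frequency }j.$$

*Proof.* After multiplying the entries of $\mathbf x$ by roots of unity, we may assume that $\mathcal T=\{0,\dots,4s-1\}$.

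*Step 1.* Compute $\mathbf z'=\mathbf{Ax}'-\mathbf v$ by Lemma 2.

*Step 2.* For each $\sigma\in\mathcal G$, equation (2) gives
$$\sigma(\mathbf z')-\mathbf z'=\mathbf A(\sigma\cdot\mathbf x'-\mathbf x').$$
The left side is known, and the right side is a linear measurement of a $2s$-sparse vector. Lemma 3 with $k=2s$ and no noise returns $\sigma\cdot\mathbf x'-\mathbf x'$ exactly. Averaging over $\sigma$ and changing sign, we obtain
$$\mathbf d=\mathbf x'-\frac1{|\mathcal G|}\sum_{\sigma\in\mathcal G}\sigma\cdot\mathbf x'.$$
This vector differs from $\mathbf x'$ by an invariant vector.

*Step 3.* For an orbit $\mathcal O$, let $I_{\mathcal O}$ be the rational vector space of invariant vectors supported on $\mathcal O$. We know the coset $\mathbf d_{\mathcal O}+I_{\mathcal O}$, which contains $\mathbf x'_{\mathcal O}$.

A nonzero element of $I_{\mathcal O}$ vanishes nowhere on $\mathcal O$. Hence, for each $j\in\mathcal O$, at most one member of the coset vanishes at $j$, and rational linear algebra finds it if it exists. Comparing these members and $\mathbf d_{\mathcal O}$, we find a sparsest member $\mathbf x''_{\mathcal O}$ of the coset. Doing this for all orbits defines $\mathbf x''$.

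If $\mathbf x''_{\mathcal O}\ne\mathbf x'_{\mathcal O}$, their difference vanishes nowhere on $\mathcal O$. With $\mathcal S$ the support of $\mathbf x$, this gives
$$|\mathcal O|\le\|\mathbf x'_{\mathcal O}\|_0+\|\mathbf x''_{\mathcal O}\|_0\le2|\mathcal S\cap\mathcal O|.$$
Consequently $\mathbf u=\mathbf x+\mathbf x''-\mathbf x'$ agrees with $\mathbf x$ at every visible frequency. It has at most $2|\mathcal S\cap\mathcal O|$ nonzero entries on each orbit, so it is $2s$-sparse.

*Step 4.* The known vector $\mathbf z-\mathbf z'+\mathbf{Ax}''$ equals $\mathbf{Au}+\mathbf e$. Apply Lemma 3 with $k=2s$ and return the result.

Since $|\mathcal G|$ and $[\mathbb K:\mathbb Q]$ are $O(N)$, every step takes polynomial time. $\square$

## V. Finite-Alphabet Measurements

We now return to real signals. Let the entries of $\mathbf A$ be i.i.d. with a fixed law $\mu$, whose support is a finite set of at least two real *letters*. Constants in this section may depend on $\mu$ and on the exponent defined below.

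**Definition 2** (Rank and exponent)**.** *The differences of the letters generate a free abelian group. Let $r$ be its rank, let $\boldsymbol\theta=(\theta_1,\dots,\theta_r)$ be a basis, and put $\beta_t=\theta_t/\theta_1$. For $r\ge2$, the alphabet has exponent $\tau$ if there is $c>0$ such that*
$$\max_{2\le t\le r}\mathrm{dist}(k\beta_t,\mathbb Z)\ge ck^{-\tau}\quad\text{for all integers }k\ge1.\tag{4}$$

The rank is one exactly when the letters lie in an arithmetic progression. If $r\ge2$ and the letters are algebraic, every $\tau>1/(r-1)$ is an exponent, by the theorems of Roth and Schmidt [18]. The same holds for almost every $(\beta_2,\dots,\beta_r)$, by the Borel–Cantelli lemma.

The decoder knows the letter in each position of $\mathbf A$, and may request $\boldsymbol\theta$ to polynomially many bits. For algebraic letters, it can compute these bits itself.

### A. Rank at Least Two

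**Theorem 4** (Efficient recovery)**.** *Let $r\ge2$.*

1) *Suppose that the alphabet has exponent $\tau$ and that $m\ge Cs\log(eN/s)$. There is a deterministic decoder, running in time polynomial in $N$, $m$ and $b$, for which the following holds with probability at least $1-2e^{-m/C}$ over $\mathbf A$. For all $R\ge2$, all $s$-sparse $\mathbf x$ with $\|\mathbf x\|_\infty\le R$, and all observations (1) with*
$$b\ge\tau\log_2R+Cm^2\log m,\tag{5}$$
*the output satisfies $\|\hat{\mathbf x}-\mathbf x\|\le C2^{-b}$.*

2) *For all large $R$, and every matrix over the alphabet with any number of rows, noise of size $CR^{-1/(r-1)}$ can make two $1$-sparse vectors of amplitude at most $R$ indistinguishable, although their distance is at least $1/|\theta_1|$.*

*Proof.* 1) Put $n=\lfloor m/2\rfloor$ and subtract the measurements in disjoint pairs. Each entry of the differenced matrix equals $\langle\mathbf g,\boldsymbol\theta\rangle$ for a known $\mathbf g\in\mathbb Z^r$. Replacing every entry by the row vector $\mathbf g^T$ gives $\mathbf G\in\mathbb Z^{n\times rN}$. The differenced data are
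$$\boldsymbol\xi=\mathbf{Gw}-\mathbf v'+\mathbf e',\qquad\mathbf v'\in\mathbb Z^n,\qquad\|\mathbf e'\|_\infty\le2\varepsilon,$$
where the $j$th block of $\mathbf w$ is $x_j\boldsymbol\theta$.

*The random event.* The blocks $\mathbf g$ are independent, symmetric and bounded. Their covariance $\boldsymbol\Sigma$ is positive definite, because their support generates $\mathbb Z^r$. Hence $\mathbf G(\mathbf I\otimes\boldsymbol\Sigma^{-1/2})$ has independent isotropic subgaussian rows. By [20, Theorem 9.6], with the stated probability this matrix divided by $\sqrt n$ has restricted isometry constant at most $0.2$ at order $\min(2r^2s,rN)$.

Fix an invertible rational matrix $\mathbf P$ sufficiently close to $\boldsymbol\Sigma^{-1/2}$. On this event, $\mathbf G(\mathbf I\otimes\mathbf P)/\sqrt n$ has restricted isometry constant at most $0.4$ at order $2rs$, which implies robust $\ell_1$ recovery [20, Theorems 6.13 and 4.25]. Every $\mathbf u$ with at most $s$ nonzero blocks therefore has the following two properties.

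- **(a)** $\|\mathbf u\|\le C\|\mathbf{Gu}\|_\infty$.
- **(b)** Given $\mathbf y$ and $\delta$ with $\|\mathbf y-\mathbf{Gu}\|_\infty\le\delta$, a linear program returns $\hat{\mathbf u}$ with $\|\hat{\mathbf u}-\mathbf u\|\le C\delta$.

The program minimizes $\|(\mathbf I\otimes\mathbf P^{-1})\hat{\mathbf u}\|_1$ subject to $\|\mathbf y-\mathbf G\hat{\mathbf u}\|_\infty\le\delta$. The rest of the proof is deterministic.

*Step 1: a multiplier that removes the folds.* Let $h$ be a constant integer bound on the entries of $\mathbf G$, and put
$$\Delta_0=(hn)^{rs},\qquad\eta=1/(4n\Delta_0).$$
Use (L2) to find $q$ and $\mathbf p$ such that $\mathbf y=q\boldsymbol\xi-\mathbf p$ satisfies $\|\mathbf y\|_\infty\le\eta$. Then
$$\log(q\Delta_0)=O(m^2\log m),\tag{6}$$
so (5) gives $2q\varepsilon\le\eta$.

Let $W$ be the span of the columns of $\mathbf G$ in the blocks where $\mathbf x$ is nonzero. These columns are independent by (a). By Hadamard's inequality, the volume they span is at most $\Delta_0$. Adjoining an integer vector outside $W$ gives volume at least one, so every such vector is at distance at least $1/\Delta_0$ from $W$. However, the integer vector
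$$q\mathbf v'+\mathbf p=\mathbf G(q\mathbf w)-\mathbf y+q\mathbf e'$$
is within $2\sqrt n\,\eta<1/\Delta_0$ of $W$. It must therefore lie in $W$.

Write this vector as $\mathbf{Gf}$, where $\mathbf f$ is supported on the same blocks. By Cramer's rule, $\Delta\mathbf f$ is integral for some integer $1\le\Delta\le\Delta_0$. We have shown that
$$\mathbf y=\mathbf{Gu}+q\mathbf e',\qquad\mathbf u:=q\mathbf w-\mathbf f,$$
and $\mathbf u$ has at most $s$ nonzero blocks.

*Step 2: ordinary compressed sensing.* By (a), $\|\mathbf u\|=O(1)$. By (b), we can compute $\hat{\mathbf u}$ with $\|\hat{\mathbf u}-\mathbf u\|=O(q\varepsilon)$.

*Step 3: finding $\mathbf f$ one block at a time.* Fix $j$, and choose rationals $\tilde\beta_t$ within $\varepsilon/R$ of $\beta_t$. For $(a,\mathbf k)\in\mathbb Z\times\mathbb Z^r$ and $2\le t\le r$, put
$$\lambda_t(a,\mathbf k)=(a\hat u_{j,t}+k_t)-\tilde\beta_t(a\hat u_{j,1}+k_1).$$
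The vectors
$$\left(\frac a{\Delta_0},\ \frac{k_1}{\Delta_0qR},\ \frac{\lambda_2(a,\mathbf k)}{\Delta_0q\varepsilon},\dots,\frac{\lambda_r(a,\mathbf k)}{\Delta_0q\varepsilon}\right)$$
form a lattice of rank $r+1$. Since $\mathbf u_j+\mathbf f_j=qx_j\boldsymbol\theta$, the pair $(\Delta,\Delta\mathbf f_j)$ gives a nonzero lattice vector of norm $O(1)$. As $r$ is constant, (L1) finds a nonzero pair $(a,\mathbf k)$ whose lattice vector also has norm $O(1)$.

Consider the integer vector $\mathbf k'=\Delta\mathbf k-a\Delta\mathbf f_j$. We have $(0,\mathbf k')=\Delta(a,\mathbf k)-a(\Delta,\Delta\mathbf f_j)$. Linearity and the choice of $\tilde\beta_t$ give
$$|k_1'|=O(\Delta_0^2qR),\qquad|k_t'-\beta_tk_1'|=O(\Delta_0^2q\varepsilon).$$
If $k_1'\ne0$, then (4) implies $\varepsilon\ge cR^{-\tau}(\Delta_0^2q)^{-1-\tau}$. This contradicts (5) and (6) when the constant in (5) is large. Thus $k_1'=0$. The second estimate then gives $|k_t'|<1$, so $\mathbf k'=\mathbf 0$.

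It follows that $\mathbf k=a\mathbf f_j$. The pair $(a,\mathbf k)$ is nonzero, so $a\ne0$ and $\mathbf f_j=\mathbf k/a$.

Finally, output $\hat x_j=(\hat u_{j,1}+f_{j,1})/(q\theta_1)$, computed to within $\varepsilon/N$. The error is at most $\|\hat{\mathbf u}-\mathbf u\|/(q|\theta_1|)+\varepsilon=O(\varepsilon)$.

2) By Dirichlet's theorem, some integer $1\le k\le|\theta_1|R$ satisfies $\mathrm{dist}(k\beta_t,\mathbb Z)=O(R^{-1/(r-1)})$ for all $t$. Take the two signals that have the single entry $k/\theta_1$ in the first and in the second position, respectively. In every row, their measurements differ by $kg_1+\sum_{t\ge2}g_tk\beta_t$, where the $g_t$ are bounded integers. This number is within $O(R^{-1/(r-1)})$ of an integer. $\square$

Remark 3: The number of measurements does not depend on $R$. The alphabet $\{0,1,\sqrt2,\sqrt3,\sqrt5\}$ has $r=4$. For fixed $m$ and $R\to\infty$, the decoder then needs about one third of the $\log_2R$ bits that it takes to write down a single fold count. By part 2, no decoder can use a smaller fraction.

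### B. Rank One

Suppose now that every letter has the form $\alpha+\theta g$ with $g\in\mathbb Z$, where $\theta=\theta_1$. This includes all two-level masks and all fixed-point ensembles. The signals with a single entry $1/\theta$ all have the same modulo measurements, so the amplitude must be restricted. We show that decoding remains hard on a class of signals whose supports are identifiable.

**Theorem 5** (Hardness without noise)**.** *Let $r=1$, let $m,n,t$ be positive integers, and let $\ell\ge C\log(2mn)$ be even. Put $N=\ell n$ and $s=\ell t$. Suppose that, for each $s$-sparse $\mathbf x\in\{0,\pm1/(2\theta)\}^N$, an algorithm finds the support of $\mathbf x$ from $\mathbf A$ and the exact vector $[\![\mathbf{Ax}]\!]$ with probability at least $1/2$.*

*Then, with polynomial overhead, each $\mathbf w\in\mathbb F_2^n$ of weight at most $t$ can be recovered from $(\mathbf H,\mathbf{Hw})$ with probability at least $2/5$, where $\mathbf H$ is uniform in $\mathbb F_2^{m\times n}$.*

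*Proof.* The differences of the values of $g$ generate $\mathbb Z$, so $g$ takes both parities. Hence $\rho=|\mathsf E(-1)^g|<1$.

Replace each entry $H_{kj}$ by $\ell$ letters drawn i.i.d. from $\mu$, conditioned on the sum of their values of $g$ being congruent to $H_{kj}$ modulo $2$. Call the resulting matrix $\mathbf A$. Sequential sampling does this in polynomial time, with total variation error at most $1/20$.

The parity of an unconditioned sum is within $\rho^\ell/2$ of uniform in total variation. The law of $\mathbf A$ is therefore within $1/20+mn\rho^\ell/2\le1/10$ of the i.i.d. law.

Let the $j$th block of $\mathbf x$ be $\frac{w_j}{2\theta}(1,-1,\dots,1,-1)$, where $w_j\in\{0,1\}$. The alternating signs cancel $\alpha$ and do not affect parities. Therefore
$$[\![\mathbf{Ax}]\!]=\tfrac12(\mathbf{Hw}\bmod2).$$
We can form this vector without knowing $\mathbf w$ and run the algorithm on it. The support of $\mathbf x$ reveals $\mathbf w$. $\square$

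Remark 4: For $t=\lceil\sqrt n\rceil$ and $m\le n/2$, the absence of a polynomial-time algorithm for this decoding problem is a standard cryptographic assumption, of the kind used in [21]. Under it, there is no efficient decoder at sparsity of order $\sqrt{N\log N}$, even with $cN/\log N$ measurements.

This obstacle is purely computational. Two signals in the class of Theorem 5 with different supports differ by $\pm1/(2\theta)$ in some entry, so a row confuses them with probability at most $(1+\rho)/2$. By a union bound, $O(s\log(eN/s))$ rows determine all supports with high probability.

## VI. Conclusions

We studied modulo-CS for two classes of matrices that generic identifiability results do not reach. For the DFT, $4s$ consecutive samples determine all visible entries of an $s$-sparse vector, and a polynomial-time algorithm finds them at polynomial bit depth. This count is the exact minimum when $s$ and $N\ge16s$ are powers of two. For i.i.d. matrices over an algebraic alphabet, rank at least two gives efficient recovery with the optimal exponent in the amplitude, while rank one leads to the decoding of random linear codes.

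The bit depths required by our decoders are large. The Fourier decoder does not attain the exponent of Theorem 2, and we do not know whether the additive term in (5) is needed for efficient recovery. It also remains to find the exact minimum number of Fourier samples for the lengths not covered by part 3 of Theorem 1.
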